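# Parikh Automata over Random Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parikh automata on infinite words constrain the counter values along a run by semilinear sets. For each of the reachability, safety, Büchi, and co-Büchi conditions, nonemptiness or universality is undecidable, even for deterministic automata. We study these automata on inputs generated by a finite Markov chain with rational probabilities.

For deterministic automata with any Boolean combination of Büchi and co-Büchi conditions, we show that it is decidable whether the acceptance probability is zero and whether it is one. The proof rests on a version of Pólya's recurrence theorem for semilinear sets. Up to null sets of the uniform measure, deterministic Büchi and co-Büchi automata are equally expressive, and strictly weaker than both deterministic reachability and deterministic safety automata. Finally, the acceptance probability can be approximated to any precision for deterministic automata of all four types, but for none of the four nondeterministic types.

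## 1 Introduction

Many requirements on a reactive system compare how often different events occur, which finite automata cannot do. The Parikh automata of Klaedtke and Rueß [16] provide this ability through counters that are incremented along a run and compared with a semilinear set. The counters never enable or disable a transition, and nonemptiness on finite words is NP-complete [7].

Guha, Jecker, Lehtinen, and Zimmermann [11] carried the model over to infinite words, with reachability, safety, Büchi, and co-Büchi acceptance. Further conditions were added in [9, 10]. The picture in [11] is largely negative. The classes are almost all incomparable, and none is closed under complement. Already for deterministic automata, nonemptiness is undecidable for safety and co-Büchi acceptance, and universality is undecidable for reachability and Büchi acceptance. Parity and Muller conditions were set aside there because they would inherit undecidable nonemptiness.

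These results depend on carefully chosen inputs, such as the encoding of an infinite computation of a counter machine. A randomized system typically produces such an input with probability zero. This leads to our question: *what does a Parikh automaton do on a random word?* To our knowledge, it has not been studied before.

For a deterministic ω-regular automaton, the bottom strongly connected component reached by a random run almost surely determines acceptance [6]. Counters bring in geometry. For instance, let a scheduler serve one of $k$ clients uniformly at random in each step, and require that infinitely often all clients have been served equally often. A one-state Büchi Parikh automaton expresses this property. Its probability is one for $k\le 3$ and zero for $k\ge 4$.

Our first result is a decidable criterion that covers all such examples. A random walk in $\mathbb N^d$ with rational drift and finite fourth moment visits a linear set infinitely often if and only if three conditions hold:

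- the set meets the lattice on which the walk lives,
- it extends in the direction of the drift, and
- it has codimension at most two within that lattice.

As a consequence, positive and almost-sure acceptance on a finite Markov chain are decidable for deterministic Büchi and co-Büchi Parikh automata. The same holds for all Boolean combinations of these conditions, which include the natural parity and Muller conditions. The starting point is the shifting argument used throughout [11]: reordering cycles at a state does not change the counter values reached afterwards. There it separates classes of automata. On random words, it is the hypothesis of the Hewitt–Savage zero-one law.

Next, we compare the classes up to null sets of the uniform measure. Deterministic Büchi and co-Büchi automata become equivalent and closed under the Boolean operations. Moreover, they become strictly *weaker* than deterministic reachability automata and deterministic safety automata.

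We then turn to computing probabilities. Almost-sure acceptance is undecidable for deterministic reachability automata, and so is positive acceptance for deterministic safety automata. Nevertheless, the acceptance probability can be approximated for every deterministic class. For every nondeterministic class, it cannot. The hardest case is reachability, where we turn an arbitrarily small drift into a constant gap in probability.

The closest earlier work concerns weighted Markov models. Baier et al. [2] solve qualitative Büchi and co-Büchi problems for a bound on a single integer weight, even in Markov decision processes. Haase, Kiefer, and Lohrey [12] approximate the probability that several costs satisfy a constraint, which is tested once, on the total cost. Brázdil et al. [4] approximate the probability that some counter of a probabilistic multi-counter automaton reaches zero. Theorem 5 extends this result to arbitrary semilinear targets and to repeated visits, although without their complexity bounds. Our recurrence criterion descends from the theorems of Pólya [20] and Chung and Fuchs [5] and from Wiener's test [15], and its proof uses classical tools.

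On the nondeterministic side, Michaliszyn and Otop [18] show that expected values of limit-average automata can be approximated. Henzinger et al. [13] show, using two-counter machines, that comparing such a value with a rational threshold is undecidable. Our Lemma 2 is a variant of the latter result, and our lower bound for Büchi automata follows quickly from it. The lower bound for reachability automata needs a further construction.

The encodings of two-counter machines are given in the appendix.

## 2 Definitions

We write $|u|$ for the length of a finite word $u$ and $|u|_a$ for the number of occurrences of $a$ in $u$. A *cylinder* is a set of the form $u\Sigma^\omega$.

**Semilinear Sets.** For a finite set $P\subseteq\mathbb N^d$, let $\mathbb NP$ and $\operatorname{cone}(P)$ be the sets of its linear combinations with nonnegative integer and nonnegative real coefficients, respectively. We also view $P$ as a matrix whose columns are its elements. A set $b+\mathbb NP$ with $b\in\mathbb N^d$ is *linear*, and a finite union of linear sets is *semilinear*. The semilinear sets are effectively the sets definable in Presburger arithmetic [8]. The dimension of a cone is the dimension of its linear span.

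**Parikh Automata.** A Parikh automaton has a finite set $Q$ of states, an initial state $q_I$, a set $F\subseteq Q$, a semilinear set $C\subseteq\mathbb N^d$, and finitely many transitions $(q,(a,x),q')$ with $a\in\Sigma$ and $x\in\mathbb N^d$. All our automata are *complete*: every state has an outgoing transition for every letter. An automaton is *deterministic* if this transition is unique.

A *configuration* is a pair $(q,v)\in Q\times\mathbb N^d$. A run starts in $(q_I,0)$, and each transition adds its vector to the counters. A set $Z$ of configurations is semilinear if each $Z_q=\{v\mid(q,v)\in Z\}$ is, and $\overline Z$ denotes its complement. A run satisfies $\mathrm{Reach}(Z)$ if it visits $Z$, and $\mathrm{Inf}(Z)$ if it visits $Z$ infinitely often. The acceptance conditions of [11] are the following.

- Synchronous reachability (sRPA): $\mathrm{Reach}(F\times C)$.
- Asynchronous reachability (aRPA): $\mathrm{Reach}(F\times\mathbb N^d)\wedge\mathrm{Reach}(Q\times C)$.
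- Safety (SPA): $\neg\mathrm{Reach}(\overline{F\times C})$.
- Synchronous Büchi (sBPA): $\mathrm{Inf}(F\times C)$.
- Asynchronous Büchi (aBPA): $\mathrm{Inf}(F\times\mathbb N^d)\wedge\mathrm{Inf}(Q\times C)$.
- Co-Büchi (CPA): $\neg\mathrm{Inf}(\overline{F\times C})$.

A word is accepted if some run on it satisfies the condition. For nondeterministic automata, the synchronous and asynchronous variants translate into each other with linear overhead [11, Theorem 1], and we write RPA and BPA.

We add one more type. A *deterministic Emerson–Lei Parikh automaton* (ELPA) accepts by a Boolean combination of conditions $\mathrm{Inf}(Z)$ with semilinear sets $Z$. Deterministic sBPA, aBPA, and CPA are special cases.

**Remark 1.** As in [11], states can be recorded in the counters. Number the states from $0$, starting with $q_I$, and add a counter that is always congruent modulo $|Q|$ to the number of the current state. Every semilinear set of configurations can then be replaced by one of the form $Q\times C$. This preserves determinism, and for $F=Q$ synchronous and asynchronous acceptance coincide. So we may use any semilinear set of configurations in place of $F\times C$.

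**Markov Chains.** A Markov chain $\mathcal M$ has a finite set $S$ of states, an initial state, and rational probabilities $\pi(s,a,s')$ with $\sum_{a,s'}\pi(s,a,s')=1$ for all $s\in S$. The letters along a random path induce a measure $\Pr_{\mathcal M}$ on $\Sigma^\omega$. The *uniform measure* $\lambda$ is induced by the one-state chain in which all letters are equally likely. Languages of Parikh automata are projections of Borel sets, so they are measurable for the completed measure.

**Random Walks.** A random walk is a sequence $(W_n)_{n\ge0}$ in which $W_n$ is the sum of the first $n$ of a sequence of independent, identically distributed *steps*. A value of a step is *possible* if it has positive probability. Besides textbook inequalities and limit theorems, we use the following facts.

**Proposition 1.**

1. *(Hewitt–Savage [14].) An event determined by the steps of a random walk and invariant under permutations of finitely many steps has probability zero or one.*
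2. *(Local limit theorem, see [3, §22].) Let the steps of $(W_n)$ have mean $\mu$ and finite second moment. Assume that the possible steps include $0$ and generate the group $\mathbb Z^r$. Then $\sup_x\Pr(W_n=x)=O(n^{-r/2})$. Moreover, for every $R$ there is a $\gamma>0$ such that $\Pr(W_n=x)\ge\gamma n^{-r/2}$ for all large $n$ and all $x\in\mathbb Z^r$ with $\|x-n\mu\|\le R\sqrt n$.*
3. *(Kochen–Stone [17].) If $\sum_n\Pr(A_n)=\infty$, then infinitely many of the events $A_n$ occur with probability at least*
$$\limsup_{N\to\infty}\frac{\big(\sum_{n\le N}\Pr(A_n)\big)^2}{\sum_{j,n\le N}\Pr(A_j\cap A_n)}.$$

## 3 Parikh Automata over Random Words

In this section, we determine when a random run of a deterministic automaton visits a semilinear set infinitely often. We first illustrate two differences from the ω-regular setting.

**Example 1.** We use the uniform measure.

1. Consider the one-state sBPA over $k$ letters that counts each letter and has $C=\{(n,\dots,n)\mid n\in\mathbb N\}$. From every configuration, $C$ is reachable. Still, by Theorem 1 below, the language has measure one for $k\le3$ and measure zero for $k\ge4$.
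2. Over $\{a,b,c\}$, a deterministic sBPA can freeze its counters at the first $c$, that is, add only zero vectors from then on. So it can accept the words $ucw$ with $u\in\{a,b\}^*$ and $|u|_a=|u|_b$. This language has the irrational measure $\sum_n\binom{2n}{n}3^{-2n-1}=1/\sqrt5$.

We begin with a single random walk and a single linear set.

**Theorem 1.** *Let $(W_n)$ be a random walk whose steps lie in $\mathbb N^d$ and have a rational mean $\mu$ and a finite fourth moment. Let $\Lambda$ be the group generated by the possible steps and $V$ its real span. Let $v\in\mathbb N^d$, let $L=b+\mathbb NP$ be linear, and let $K=\operatorname{cone}(P)\cap V$. Consider the conditions*

- *(R1) $v\in L+\Lambda$,*
- *(R2) $\mu\in K$, and*
- *(R3) $\dim V-\dim K\le2$.*

*Then the following holds.*

1. *If all three conditions are satisfied, then almost surely $v+W_n\in L$ for infinitely many $n$.*
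2. *Otherwise, there is a $\gamma$ with $\Pr(v+W_n\in L)\le\gamma n^{-3/2}$ for all $n\ge1$. In particular, almost surely $v+W_n\in L$ for only finitely many $n$.*

*Proof.* Let $U$ be the span of $K$, and put $r=\dim V$, $s=\dim U$, and $c=r-s$. Let $H=\mathbb NP\cap\Lambda$. This set is closed under addition and contained in $K$. Every rational vector in $K$ has a positive integer multiple in $H$. As $K$ is a rational polyhedral cone, $H$ therefore contains a basis $h_1,\dots,h_s$ of $U$.

1.) We may assume that $0$ is a possible step. Otherwise, let the walk stand still with probability $1/2$ at each time. This halves $\mu$, and changes neither the three conditions nor the probability of visiting a set infinitely often.

By (R1), there is a $y\in\Lambda$ with $v+y\in L$, and then $v+y+H\subseteq L$. So it suffices to show that almost surely infinitely many of the events $A_n=\{W_n\in y+H\}$ occur.

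By (R2), there is an integer $m\ge1$ with $m\mu\in H$. The vectors
$$y+\lfloor n/m\rfloor\, m\mu+\sum_{i=1}^s k_ih_i\qquad(k_i\in\mathbb N,\ k_i\le\sqrt n)$$
are at least $n^{s/2}$ distinct elements of $y+H$, all at distance $O(\sqrt n)$ from $n\mu$. Proposition 1.2, applied in $\Lambda\cong\mathbb Z^r$, yields a $\gamma_1>0$ with
$$\Pr(A_n)\ge\gamma_1n^{-c/2}\quad\text{for all large }n.$$

The group $\Lambda/(\Lambda\cap U)$ is free abelian of rank $c$. Applying Proposition 1.2 to the image of the walk in this group gives $\Pr(W_n\in U)\le\gamma_2n^{-c/2}$ for some $\gamma_2$ and all $n\ge1$. In rank zero, both applications are trivial. If $A_j$ and $A_n$ occur with $j<n$, then $W_n-W_j\in U$, and this difference is independent of $A_j$. Hence,
$$\Pr(A_j\cap A_n)\le\Pr(A_j)\cdot\gamma_2(n-j)^{-c/2}.$$

Let $e_N=\sum_{n=1}^N\Pr(A_n)$ and $t_N=\sum_{n=1}^Nn^{-c/2}$. By (R3), we have $t_N\to\infty$, so the lower bound gives $e_N\to\infty$ and $t_N=O(e_N)$. Therefore,
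$$\sum_{1\le j,n\le N}\Pr(A_j\cap A_n)\le e_N+2\gamma_2e_Nt_N=O(e_N^2).$$
By Proposition 1.3, infinitely many $A_n$ occur with positive probability. Permuting finitely many steps changes only finitely many $W_n$. So this probability is one by Proposition 1.1.

2.) If (R1) fails, then $v+W_n$ is never in $L$, as $W_n\in\Lambda$.

Suppose (R2) fails. Since $\mu\in V$, we have $\mu\notin\operatorname{cone}(P)$. By Farkas' lemma, some rational linear form $\varphi$ is nonnegative on $P$ and satisfies $\varphi(\mu)<0$. If $v+W_n\in L$, then $\varphi(W_n)\ge\varphi(b-v)$. For large $n$, this forces $\varphi(W_n)$ to deviate from its mean by at least $n|\varphi(\mu)|/2$. The fourth central moment of $\varphi(W_n)$ is at most $3n^2$ times that of $\varphi(W_1)$. By Markov's inequality, the deviation has probability $O(n^{-2})$.

Finally, suppose (R2) holds and (R3) fails. The set $\{x\in\mathbb N^{|P|}\mid b+Px\in v+\Lambda\}$ has finitely many minimal elements by Dickson's lemma. If $x\ge x'$ both belong to it, then $P(x-x')\in H\subseteq U$. Thus, finitely many translates of $U$ cover $L\cap(v+\Lambda)$. It remains to bound the probability that $W_n$ lies in a given translate.

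The images of the possible steps span $V/U$. Their affine hull contains the image of $\mu$, which is $0$. So this affine hull is all of $V/U$, which has dimension at least three. Hence, there are possible steps $z_0,\dots,z_3$ that are affinely independent modulo $U$. Let $p>0$ be a lower bound on their probabilities.

We generate each step as follows. With probability $4p$, it is *special* and drawn uniformly from $\{z_0,\dots,z_3\}$. Otherwise, it is drawn from the residual distribution. Condition on the positions of the special steps, say $m$ in number, and on the values of all other steps. By affine independence, at most one choice of multiplicities of $z_0,\dots,z_3$ puts $W_n$ into the given translate. By Stirling's formula, this choice has probability at most $\gamma_0(m+1)^{-3/2}$ for an absolute constant $\gamma_0$. By Hoeffding's inequality, $m<2pn$ has probability at most $e^{-8p^2n}$. Altogether, we obtain the bound $\gamma_0(2pn)^{-3/2}+e^{-8p^2n}$.

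The last claim follows from the Borel–Cantelli lemma. ∎

**Remark 2.** The proof of the second item is effective. One can compute $\gamma$ from $v$, $L$, $\mu$, generators of $\Lambda$, a bound on the fourth moment, and an enumeration of the possible steps with positive lower bounds on their probabilities. In particular, the minimal elements used above form a finite Presburger-definable set, and the $z_i$ are found by search.

Now, fix a deterministic automaton and a Markov chain. Their *product* has the state set $X=S\times Q$. For every transition $(q,(a,x),q')$ and all $s,s'$ with $\pi(s,a,s')>0$, it has an edge from $(s,q)$ to $(s',q')$ with probability $\pi(s,a,s')$ and vector $x$. Sets of configurations are lifted to the product by ignoring the component in $S$. From here on, $p$ and $q$ range over $X$.

A state is *bottom* if it lies in a bottom strongly connected component (BSCC), and a configuration is bottom if its state is. Almost every run enters a BSCC and visits all states of this BSCC infinitely often.

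Let $q$ be a bottom state. The vectors accumulated between consecutive visits to $q$ are independent and identically distributed. We call the resulting random walk the *return walk* at $q$. Return times have a computable exponential tail bound, so we can compute a bound on the fourth moment of a step. The mean $\mu_q$ of a step is obtained from a system of linear equations, so it is rational and computable in polynomial time.

The group $\Lambda_q$ of the return walk is generated by the sums of the closed paths at $q$. For each $p$ in the BSCC of $q$, let $u_{p,q}$ be the sum of a fixed shortest path from $p$ to $q$. In particular, $u_{q,q}=0$. By prepending a path from $q$ to $p$, we see that
$$\text{every path from }p\text{ to }q\text{ has its sum in }u_{p,q}+\Lambda_q.\tag{1}$$
Hence, $\Lambda_q$ contains $x+u_{p',q}-u_{p,q}$ for each edge of the BSCC from $p$ to $p'$ with vector $x$. These polynomially many vectors generate $\Lambda_q$, since the terms $u_{p,q}$ cancel along a closed path. Thus, Theorem 1 and Remark 2 apply to return walks.

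A linear set is *wide at* $q$ if it satisfies (R2) and (R3) for the return walk at $q$. For a semilinear set $Z$ of configurations, let $\mathrm{Rec}(Z)$ be the set of bottom configurations $(p,v)$ such that
$$v+u_{p,q}\in L+\Lambda_q$$
for some $q$ in the BSCC of $p$ and some linear set $L$ in the representation of $Z_q$ that is wide at $q$.

**Theorem 2.** *Consider the product of a deterministic automaton and a Markov chain.*

1. *For semilinear $Z$, the set $\mathrm{Rec}(Z)$ is effectively semilinear. From a bottom configuration, $\mathrm{Inf}(Z)$ has probability one if the configuration is in $\mathrm{Rec}(Z)$, and probability zero otherwise.*
2. *For a deterministic ELPA, one can compute a semilinear set $\mathrm{Good}$ of bottom configurations such that the acceptance probability is one from those in $\mathrm{Good}$ and zero from all other bottom configurations.*

*Proof.* 1.) Wideness is decidable in polynomial time. Condition (R2) is a linear program. For (R3), compute by linear programming the set $J$ of indices $j$ such that some real $x\ge0$ with $Px\in V$ has $x_j>0$. The span of $K$ is then $\{Px\mid Px\in V\text{ and }x_j=0\text{ for all }j\notin J\}$. So the definition of $\mathrm{Rec}(Z)$ can effectively be written in Presburger arithmetic.

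A run from a bottom configuration $(p,v)$ satisfies $\mathrm{Inf}(Z)$ if and only if it visits $\{q\}\times L$ infinitely often, for some $q$ in the BSCC of $p$ and some linear set $L$ of $Z_q$. Almost surely, the run reaches $q$. By (1), its counters are then in $v+u_{p,q}+\Lambda_q$. From there on, the counter values at $q$ follow the return walk. Condition (R1) depends only on the coset of the starting point modulo $\Lambda_q$. So the claim follows from Theorem 1 and the strong Markov property.

2.) In the acceptance condition, replace each $\mathrm{Inf}(Z)$ by membership in $\mathrm{Rec}(Z)$. ∎

## 4 Expressiveness

In this section, we compare the acceptance conditions under the uniform measure. Two languages are *almost equal* if their symmetric difference is a $\lambda$-null set. Two automata are *almost equivalent* if their languages are almost equal. By Theorem 2, the verdict of a deterministic ELPA is almost surely settled as soon as the run enters a BSCC. This is not so for reachability and safety automata.

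**Theorem 3.**

1. *Every deterministic ELPA can be turned into an almost equivalent deterministic automaton of each of the types sBPA, aBPA, CPA, sRPA, aRPA, and SPA.*
2. *Some deterministic SPA is almost equivalent to no RPA and to no deterministic ELPA.*
3. *Some deterministic sRPA is almost equivalent to no SPA and to no deterministic ELPA.*

*Proof.* 1.) For the uniform measure, the product is the automaton itself. Let $\mathrm{Good}$ be as in Theorem 2, and let $\mathrm{Bad}$ contain the other bottom configurations. Up to a null set, a word is accepted if and only if the first bottom configuration of its run is in $\mathrm{Good}$.

Replace all transitions starting in bottom states by self-loops with the zero vector. Almost every run now stays in its first bottom configuration forever. Hence, each of the conditions $\mathrm{Inf}(\mathrm{Good})$, $\neg\mathrm{Inf}(\mathrm{Bad})$, $\mathrm{Reach}(\mathrm{Good})$, and $\neg\mathrm{Reach}(\mathrm{Bad})$ yields an almost equivalent automaton. Remark 1 brings it into the required form.

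2.) A deterministic SPA accepts the language $L_\le$ of words over $\{a,b\}$ all of whose prefixes $u$ satisfy $|u|_a\le2|u|_b$. Along almost every word, $2|u|_b-|u|_a$ tends to infinity. So, for some $k$, it stays above $-2k$ with positive probability. Prepending $b^k$ shows $\lambda(L_\le)>0$.

An open set almost equal to $L_\le$ would thus contain a cylinder $u\Sigma^\omega$. It would then contain $ua^{2|u|+1}\Sigma^\omega$, which has positive measure and is disjoint from $L_\le$, a contradiction. Languages of RPA are open by completeness. By the first item, languages of deterministic ELPA are almost equal to open sets.

3.) The complement of $L_\le$ is accepted by a deterministic sRPA. By the previous argument, it is not almost equal to a closed set. Languages of SPA are closed by Kőnig's lemma, and the first item again covers deterministic ELPA. ∎

Deterministic ELPA are closed under the Boolean operations by a product construction. So the failures of closure shown in [11] for deterministic Büchi and co-Büchi automata are confined to null sets.

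**Corollary 1.** *Up to almost equality, deterministic sBPA, aBPA, CPA, and ELPA accept the same languages, and this class is closed under union, intersection, and complement. It is strictly contained in the classes of deterministic sRPA and of deterministic SPA, which are incomparable.*

## 5 Decision Problems

In this section, the input is a Markov chain $\mathcal M$ and an automaton with language $L$. Semilinear sets are given by their generators, and numbers are written in binary. *Positivity* asks whether $\Pr_{\mathcal M}(L)>0$. *Almost-sure acceptance* asks whether $\Pr_{\mathcal M}(L)=1$. *Approximation* asks, given a rational $\varepsilon>0$, for a rational within $\varepsilon$ of $\Pr_{\mathcal M}(L)$. Table 1 collects our results. All lower bounds hold for the uniform measure.

| | Positivity | Almost-sure acceptance | Approximation |
|---|---|---|---|
| RPA | NP-complete | undecidable | uncomputable |
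| det. sRPA, det. aRPA | NP-complete | undecidable | computable |
| SPA | undecidable | undecidable | uncomputable |
| det. SPA | undecidable | decidable | computable |
| BPA | undecidable | undecidable | uncomputable |
| det. sBPA, det. aBPA | NP-complete | decidable | computable |
| CPA | undecidable | undecidable | uncomputable |
| det. CPA | decidable | decidable | computable |
| det. ELPA | decidable | decidable | computable |

*Table 1: Model checking Markov chains against complete Parikh automata.*

### 5.1 Qualitative Model Checking

The positive results below reduce to questions about reachable configurations. These are described by an existential Presburger formula computable in polynomial time, obtained from the formula for the Parikh image of a finite automaton [21].

**Theorem 4.** *The following problems are decidable:*

1. *positivity and almost-sure acceptance for deterministic ELPA;*
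2. *almost-sure acceptance for deterministic SPA.*

*The following problems are NP-complete:*

3. *positivity for deterministic sBPA and for deterministic aBPA;*
4. *positivity for sRPA and for aRPA, deterministic or not.*

*The following problems are undecidable:*

5. *positivity for deterministic SPA, and almost-sure acceptance for deterministic sRPA and for deterministic aRPA.*

*Proof.* 1.) Every finite path of the product has positive probability, and almost every run reaches a bottom configuration. So the probability is positive if and only if some reachable configuration is in $\mathrm{Good}$. It is one if and only if all reachable bottom configurations are in $\mathrm{Good}$. Both statements are Presburger sentences.

2.) The probability is one if and only if no unsafe configuration is reachable in the product.

3.) By Theorem 2, a deterministic sBPA accepts with positive probability if and only if there are an accepting bottom state $q$, a linear set $L$ of $C$ that is wide at $q$, and a reachable configuration $(q,v)$ with $v\in L+\Lambda_q$. For an aBPA, we require instead that $q$ is a bottom state whose BSCC contains an accepting state. We guess $q$ and $L$ and check wideness in polynomial time. What remains is an existential Presburger sentence of polynomial size, which can be checked in NP.

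For hardness, take an instance $(x_1,\dots,x_k;t)$ of subset sum. An automaton over $\{0,1\}$ adds $(a_ix_i,1)$ on its $i$-th letter $a_i$ for $i\le k$, and then freezes its counters. All states are accepting and $C=\{(t,k)\}$. The language has positive measure if and only if the instance has a solution.

4.) It suffices to prove the upper bound for sRPA. By completeness, the probability is positive if and only if some finite word that $\mathcal M$ can generate has a run into $F\times C$. This is nonemptiness of a Parikh automaton on finite words, which is in NP [7]. The hardness proof of the previous item applies unchanged.

5.) This is a reduction from the halting problem for two-counter machines, given in the appendix. ∎

### 5.2 Approximation

Exploring finite paths gives lower bounds that converge to the probability of $\mathrm{Reach}(Z)$. The difficulty is to know when to stop. The usual argument assumes *decisiveness* [1]: almost every run visits $Z$ or a configuration from which $Z$ is unreachable. This fails for the automaton of Example 1.1 with $k=4$ and the nonzero vectors of $C$ as target. We use the effective bound of Theorem 1 instead.

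**Lemma 1.** *Given the product of a deterministic automaton and a Markov chain, a semilinear set $Z$ of configurations, and a rational $\varepsilon>0$, one can compute a $t$ with the following property. With probability at least $1-\varepsilon$, the run visits $\mathrm{Rec}(Z)$ within $t$ steps or does not visit $Z$ after step $t$.*

*Proof.* Let $E(k,t)$ be the event that, within $t$ steps, the run has entered a BSCC and visited each of its states more than $k$ times. Its probability is computable and, for fixed $k$, tends to one as $t$ grows. Choose $t_0$ with $\Pr(E(0,t_0))\ge1-\varepsilon/3$.

Only finitely many bottom configurations $(q,v)\notin\mathrm{Rec}(Z)$ are reachable within $t_0$ steps. For each of them and each linear set of $Z_q$, the second item of Theorem 1 applies to the return walk at $q$ started in $v$. By Remark 2, we can compute a $k$ such that, from each of these configurations, the event "the $n$-th return to $q$ is in $Z$ for some $n\ge k$" has probability at most $\varepsilon/(3|X|)$. Finally, choose $t\ge t_0$ with $\Pr(E(k,t))\ge1-\varepsilon/3$.

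Call a run *exceptional for* a bottom state $q$ if its first visit to $q$ occurs within $t_0$ steps and outside $\mathrm{Rec}(Z)$, and its $n$-th return to $q$ is in $Z$ for some $n\ge k$. By the strong Markov property, this has probability at most $\varepsilon/(3|X|)$. So, with probability at least $1-\varepsilon$, the run lies in $E(0,t_0)\cap E(k,t)$ and is exceptional for no state.

Consider such a run, and assume that it avoids $\mathrm{Rec}(Z)$ during the first $t$ steps. Each configuration after step $t$ is the $n$-th return, for some $n\ge k$, to a bottom state first visited within $t_0$ steps. Hence, it is not in $Z$. ∎

**Theorem 5.** *Approximation is computable for deterministic automata whose acceptance condition is a Boolean combination of conditions $\mathrm{Reach}(Z)$ and $\mathrm{Inf}(Z)$ with semilinear sets $Z$. This includes all deterministic types in Table 1.*

*Proof.* Let the condition mention $Z_1,\dots,Z_k$. Apply Lemma 1 to each $Z_i$ with $\varepsilon/k$, and let $t$ be the largest bound obtained. By Theorem 2, almost every run visiting $\mathrm{Rec}(Z_i)$ satisfies $\mathrm{Inf}(Z_i)$. So, outside a set of probability at most $\varepsilon$, we have for all $i$:

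- $\mathrm{Inf}(Z_i)$ holds if and only if $\mathrm{Rec}(Z_i)$ is visited within $t$ steps;
- $\mathrm{Reach}(Z_i)$ holds if and only if $Z_i\cup\mathrm{Rec}(Z_i)$ is visited within $t$ steps.

Evaluate the acceptance condition in this way on every path of length $t$, and add up the probabilities of the paths on which it is true. ∎

### 5.3 Nondeterministic Automata

We now show that Theorem 5 fails for every nondeterministic type. Safety and co-Büchi automata can ignore their input and guess a computation. This approach does not work for Büchi and reachability automata, whose nonemptiness problem is decidable. Instead, we hide the halting problem in the drift of a counter.

Let $\Sigma$ have 32 letters, two of which are *separators*. A *block* is a word of non-separators followed by one separator. Under $\lambda$, almost every word factorizes into blocks, and these are independent and identically distributed. A function $f$ from blocks to $\mathbb N$ is *max-plus* if there is a nondeterministic finite automaton with integer weights such that $f(w)$ is the largest total weight of an accepting run on $w$.

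The next lemma is a variant of the undecidability result of [13]. We need independent blocks, perturbations in both directions, and bounds that do not depend on the machine, so the appendix gives a direct proof.

**Lemma 2.** *Given a two-counter machine $T$, one can compute rationals $\alpha\in[0,5]$ and $\beta\ge0$, and automata for max-plus functions $f,g$ with $f(w),g(w)\le4|w|$, such that the following holds for a random block.*

- *If $T$ does not halt, then $\mathbb Ef=\alpha$ and $\mathbb Eg=\beta$.*
- *If $T$ halts, then $\mathbb Ef>\alpha$ and $\mathbb Eg<\beta$.*

A Parikh automaton can run the weighted automaton on one block after another, moving to a nonaccepting sink if the chosen run on a block fails. Two counters collect the positive and the negative weights. We call their difference the *score*. The score after $n$ blocks is at most the sum of the function values of these blocks, and a single run attains this bound for all $n$.

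**Theorem 6.** *The following holds for the uniform measure.*

1. *For SPA and for CPA, no algorithm distinguishes languages of measure zero from languages of measure one.*
2. *The same is true for BPA.*
3. *For RPA, no algorithm distinguishes languages of measure at most $1/4$ from languages of measure one.*

*In particular, for none of these types can the measure be approximated within $1/3$.*

*Proof.* 1.) Nonemptiness is undecidable for SPA and for CPA [11, Theorem 7]. Given such an automaton, make each transition available for every letter. The new language is $\Sigma^\omega$ if the old one is nonempty, and empty otherwise.

2.) Take $g$ and $\beta$ from Lemma 2. Our sBPA maintains the score for $g$ and the number $n$ of completed blocks. It is in an accepting state exactly at the ends of blocks, unless it has moved to the sink. Its semilinear set requires the score to be at least $\beta n$. So it accepts a sequence $w_1w_2\cdots$ of blocks if and only if $\sum_{j\le n}(g(w_j)-\beta)\ge0$ for infinitely many $n$.

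If $T$ halts, this sum almost surely tends to $-\infty$, and the language has measure zero. Otherwise, the sum is, after scaling, a random walk on $\mathbb Z$ with mean zero. It almost surely returns to $0$ infinitely often [5], and the language has measure one.

3.) Take $f$ and $\alpha$ from Lemma 2. After $n$ blocks, the best score exceeds $\alpha n$ by an amount linear in $n$ if $T$ halts, and by at most about $\sqrt n$ otherwise. We have no lower bound on the linear rate. So we let the automaton compare the excess with a random quantity that is eventually much larger than $\sqrt n$, but infinitely often below $\delta n$ for every $\delta>0$. This quantity is the time that a simple random walk needs to climb to the height $\|Y_n\|_\infty$, for a seven-dimensional walk $(Y_n)$.

*Construction.* Split the input into *rounds*, each consisting of a block and seven further letters. Assign the sign $+1$ to half of the letters of $\Sigma$ and $-1$ to the others. Then round $j$ provides a block $w_j$ and a uniformly random vector in $\{-1,1\}^7$. Let $Y_n$ be the sum of the first $n$ of these vectors, let $Y_n^1$ be its first coordinate, and let
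$$D_n=\sum_{j\le n}(f(w_j)-\alpha).$$

Our sRPA maintains the score for $f$, the number $n$ of completed rounds, and $Y_n$, where each integer is stored as a difference of two counters. It also maintains copies of $n$ and $Y_n^1$, which it may freeze for good at the start of any round. At the end of round $n$, the copies thus hold $m$ and $Y_m^1$ for a nondeterministically chosen $m\le n$. The automaton is in an accepting state exactly at the ends of rounds, unless it has moved to the sink. Its semilinear set requires
$$n\ge n_0,\qquad m\le\text{score}-\alpha n,\qquad\|Y_n\|_\infty\le Y_m^1,$$
where $n_0$ is a constant fixed below. Let $A_n$ be the event that $\|Y_n\|_\infty\le Y_m^1$ for some $m$ with $0\le m\le\min(n,D_n)$. Up to a null set, the language is $\bigcup_{n\ge n_0}A_n$.

*Suppose that $T$ does not halt.* Then $A_n$ implies one of the following three events.

- $D_n>n^{0.6}$. The summands of $D_n$ are independent, have mean zero, and are bounded in absolute value by $4|w_j|+5$. When we expand $\mathbb E(D_n^{20})$, all terms in which some index occurs exactly once vanish. This leaves $O(n^{10})$ terms, each at most $\mathbb E\big((4|w_1|+5)^{20}\big)<\infty$ by Hölder's inequality. By Markov's inequality, the event has probability $O(n^{10}/n^{12})=O(n^{-2})$.
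- $Y_m^1>n^{0.35}$ for some $m\le n^{0.6}$. By Hoeffding's inequality, this has probability at most $n\exp(-n^{0.1}/2)$.
- $\|Y_n\|_\infty\le n^{0.35}$. The coordinates of $Y_n$ are independent, and each takes any given value with probability at most $n^{-1/2}$. So this has probability at most $(3n^{-0.15})^7=3^7n^{-1.05}$.

All three bounds are summable and independent of $T$. Hence, there is a single constant $n_0\ge1$ with $\sum_{n\ge n_0}\Pr(A_n)\le1/4$ for all nonhalting machines.

*Suppose that $T$ halts.* Choose $\delta$ with $0<\delta<\min(1,\mathbb Ef-\alpha)$. By the law of large numbers, almost surely $D_n\ge\delta n$ for all large $n$. Let $A_n'$ be the event $\|Y_n\|_\infty\le Y^1_{\lfloor\delta n\rfloor}$.

By the central limit theorem, $(Y_{\lfloor\delta n\rfloor},Y_n)/\sqrt n$ converges in distribution to a Gaussian vector with full support in $\mathbb R^{14}$. So $\liminf_n\Pr(A_n')>0$, and infinitely many $A_n'$ occur with positive probability. Permuting finitely many steps of $(Y_n)$ affects only finitely many $A_n'$. By Proposition 1.1, almost surely infinitely many $A_n'$ occur, and hence infinitely many $A_n$. The language has measure one. ∎

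## 6 Conclusion

We have determined, for every type of Parikh automaton introduced in [11], whether positivity and almost-sure acceptance on a finite Markov chain are decidable and whether the acceptance probability can be approximated. Among deterministic automata, the conditions about infinitely many visits are the well-behaved ones. They are insensitive to shifting cycles, so they obey a zero-one law, and a lattice, a drift, and a dimension decide between zero and one. In particular, deterministic parity and Muller Parikh automata can be used for probabilistic model checking, although their nonemptiness problem is undecidable.

Several questions remain. We have not determined the complexity of the entries marked "decidable" or "computable" in Table 1. Nor have we addressed the exact comparison of the probability of a deterministic Büchi language with a threshold strictly between zero and one. Finally, Theorem 3.1 is about deterministic automata only. Is every nondeterministic BPA almost equivalent to an RPA? By Theorems 4.4 and 6.2, such a translation could not be effective.

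## Appendix: Two-counter Machines on Random Words

A two-counter machine $T$ is a finite list of lines, each of one of the following forms, where $i\in\{0,1\}$:

- increment counter $i$ and go to line $\ell$;
- if counter $i$ is zero, go to line $\ell$, and otherwise decrement it and go to line $\ell'$;
- stop.

It is undecidable whether $T$ halts when started in its first line with both counters zero [19].

For each $i$, our alphabet has four letters of type $\mathsf{inc}_i$, four of type $\mathsf{dec}_i$, and seven of type $\mathsf{zero}_i$. Together with the two separators, this makes 32 letters. The multiplicities are chosen to make the expectations in Lemma 4 rational. One letter of each of the six types is designated as *proper*.

The *trace* $\tau$ of $T$ is the infinite word of proper letters that lists the increments, decrements, and successful zero tests performed by $T$. If $T$ halts, the trace continues with $\mathsf{inc}_0$ forever.

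The *control automaton* is deterministic. Its states are the lines of $T$ and a sink $\bot$, and it starts in the first line. From an increment line for counter $i$, the proper letter $\mathsf{inc}_i$ leads to $\ell$. From a test line for counter $i$, the proper letters $\mathsf{zero}_i$ and $\mathsf{dec}_i$ lead to $\ell$ and $\ell'$, respectively. A stop line loops on the proper letter $\mathsf{inc}_0$. All other transitions lead to $\bot$.

For a word $u$ of non-separators, let $x_i(u)$ be the number of letters of type $\mathsf{inc}_i$ minus the number of letters of type $\mathsf{dec}_i$, proper or not. We define the following quantities.

- $\mathrm{neg}_i(u)$ is the maximum of $-x_i(u')$ over all prefixes $u'$ of $u$, including the empty one.
- $\mathrm{pos}_i(u)$ is the maximum of $0$ and all $x_i(u')$ such that $u'$ is a prefix followed in $u$ by a letter of type $\mathsf{zero}_i$.
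- $\mathrm{ctl}(u)$ is $1$ if $u$ leads the control automaton to $\bot$, and $0$ otherwise.
- $\mathrm{stop}(u)$ is $1$ if $u$ leads it to a stop line, and $0$ otherwise.

Finally, let $\mathrm{err}=\mathrm{neg}_0+\mathrm{neg}_1+\mathrm{pos}_0+\mathrm{pos}_1+\mathrm{ctl}$.

**Lemma 3.** *We have $\mathrm{err}(u)=0$ if and only if $u$ is a prefix of $\tau$.*

*Proof.* Along $\tau$, the control automaton tracks the current line and $x_i$ tracks counter $i$, where we count the padding as increments. So all five summands vanish.

For the converse, we use induction on the length. Let $\mathrm{err}(ua)=0$. All summands are nonnegative and monotone under extension, so $\mathrm{err}(u)=0$ and $u$ is a prefix of $\tau$. As $\mathrm{ctl}(ua)=0$, the letter $a$ is the next letter of $\tau$, unless the current line is a test and $a$ picks the wrong branch. A wrong $\mathsf{dec}_i$ makes $\mathrm{neg}_i$ positive, and a wrong $\mathsf{zero}_i$ makes $\mathrm{pos}_i$ positive. ∎

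**Lemma 4.** *Let $u$ be a random block without its separator. Then $\mathbb E\,\mathrm{neg}_i(u)=1$, $\mathbb E\,\mathrm{pos}_i(u)=2/3$, and $\Pr(\mathrm{err}(u)=0)=2/31$.*

*Proof.* Let $\rho<1$ be the probability that $x_i$ reaches $-1$ before the separator. Conditioning on the first letter that is a separator or has type $\mathsf{inc}_i$ or $\mathsf{dec}_i$ gives $10\rho=4+4\rho^2$. So $\rho=1/2$. Hence, $\Pr(\mathrm{neg}_i\ge k)=2^{-k}$ and $\mathbb E\,\mathrm{neg}_i=1$.

For $j\in\mathbb Z$, let $\theta_j$ be the probability that, before the separator, a letter of type $\mathsf{zero}_i$ is read while $j+x_i\ge0$. By symmetry, $x_i$ reaches $k\ge0$ with probability $2^{-k}$. Thus, $\theta_{-k}=2^{-k}\theta_0$. For $j\ge0$, conditioning on the first letter that is a separator or concerns counter $i$ gives
$$17\theta_j=7+4\theta_{j+1}+4\theta_{j-1}.$$
The bounded solutions of this recurrence are $\theta_j=7/9-\kappa\,4^{-j}$ for $j\ge-1$, with a constant $\kappa$. The condition $\theta_{-1}=\theta_0/2$ yields $\kappa=1/9$, so $\theta_0=2/3$. Since $\Pr(\mathrm{pos}_i\ge k)=\theta_{-k}$ for $k\ge1$, we obtain $\mathbb E\,\mathrm{pos}_i=2/3$.

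By Lemma 3, there is exactly one word of each length with $\mathrm{err}=0$. So $\Pr(\mathrm{err}=0)=\sum_{n\ge0}32^{-n}\cdot\frac2{32}=\frac2{31}$. ∎

*Proof of Lemma 2.* For a block $w$ consisting of $u$ and a separator, let
$$f(w)=\max(\mathrm{err}(u),\mathrm{stop}(u))\quad\text{and}\quad g(w)=\max(\mathrm{err}(u),1-\mathrm{stop}(u)).$$
Both values are at most $4|u|+1\le4|w|$.

The functions $\mathrm{neg}_i$ and $\mathrm{pos}_i$ are max-plus. An automaton guesses the prefix $u'$ and accumulates $-x_i$ or $x_i$ along it. For $\mathrm{pos}_i$, it checks the type of the next letter, and it has an additional run of weight zero. The functions $\mathrm{ctl}$, $\mathrm{stop}$, and $1-\mathrm{stop}$ are computed by the control automaton, with the weight placed on the separator. Max-plus functions are effectively closed under sum and maximum, by product and union of automata. Hence, $f$ and $g$ are effectively max-plus.

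The value $\mathbb E\,\mathrm{ctl}$ is an absorption probability in a finite Markov chain, so it is a computable rational. Let
$$\alpha=\mathbb E\,\mathrm{err}=\tfrac{10}3+\mathbb E\,\mathrm{ctl}\le5\quad\text{and}\quad\beta=\alpha+\tfrac2{31}.$$
Let $\eta=\Pr(\mathrm{err}=0\text{ and }\mathrm{stop}=1)$. By Lemma 3, we have $\eta>0$ if and only if $T$ halts. The functions $f$ and $g$ differ from $\mathrm{err}$ only where $\mathrm{err}=0$. So Lemma 4 gives $\mathbb Ef=\alpha+\eta$ and $\mathbb Eg=\beta-\eta$. ∎

*Proof of Theorem 4.5.* We build a deterministic automaton that simulates the control automaton, remembers the type of the last letter, and counts the letters of the types $\mathsf{inc}_i$ and $\mathsf{dec}_i$. From a stop line, every letter now leads to a fresh sink $\top$. From all other lines, separators lead to $\bot$.

Let $Z$ be the set of configurations outside $\top$ in which the control state is $\bot$, or some $x_i$ is negative, or the last letter has type $\mathsf{zero}_i$ and $x_i$ is positive. This set is semilinear. By Lemma 3, a run that has not reached $\top$ has avoided $Z$ if and only if it has read a prefix of $\tau$.

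Consider the condition $\neg\mathrm{Reach}(Z)$. If $T$ does not halt, the accepted language is the null set $\{\tau\}$. If $T$ halts, the language contains a cylinder and has positive measure. By Remark 1, this language is accepted by a deterministic SPA, and its complement by a deterministic sRPA and by a deterministic aRPA. ∎
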